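# The Price of an Infinitesimal Horizon: Worst-Case Polynomial Degree Is Exponential in the Prediction Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitesimal-horizon model predictive control (∂MPC) replaces online prediction by a precomputed Lyapunov–barrier pair. This paper determines the worst-case polynomial degree at which such a pair recovers most of the feasible states of MPC with horizon $T$. We construct one polynomial plant with seven states, one input, and a nonconvex constraint, together with explicit sets of states that are feasible with horizon $T$ and a fixed clearance. A polynomial barrier of degree $d$ covers at most a fraction $O(de^{-T/63})$ of these sets. Conversely, consider any polynomial control-affine plant with compact constraints, a convex input set, and quadratic terminal ingredients. Degree $(e^T/(\delta\varepsilon))^{O(1)}$ then suffices to cover all but a fraction $\varepsilon$ of the states that are feasible with clearance $\delta$. For fixed $\delta$ and $\varepsilon$, the worst-case degree is therefore $e^{\Theta(T)}$. The bounds concern the domain of the controller, not its cost or the degrees of sum-of-squares multipliers.

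## I. Introduction

Model predictive control (MPC) enlarges the domain of a local controller by looking ahead, and pays for this with online computation. The ∂MPC scheme of Olucak, de Oliveira, and Cunis [1] moves that effort offline. Given a compatible control Lyapunov function and control barrier function, it obtains safety and stability from one small quadratic program. The pair is synthesized by sum-of-squares (SOS) programming. The experiments in [1] indicate that low degrees can replace long horizons, and the authors note that the size of the domain depends strongly on the degree. How large a degree is needed to replace a given horizon is not quantified there.

Converse Lyapunov–barrier theorems [2], [3] start from a suitable feedback or a compatible pair and give no degree bounds. Open-loop feasibility is a weaker hypothesis, because topological obstructions can rule out a continuous safe feedback on a prescribed set [4], [5]. Those obstructions do not measure the cost of covering only part of a set. Patchy feedbacks [6], [7] avoid them by being discontinuous, but supply no smooth certificate.

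The closest quantitative results concern autonomous systems. Peet and Papachristodoulou [8] bounded the degree of a polynomial Lyapunov function on a ball. Zhao, Zhao, and Gan [9] proved that, in suitable classes of fixed dimension and degree, its worst case is exponential in the ratio of Lipschitz constant to decay rate. Their lower bound uses a family of systems and requires decrease on the entire ball. The ball is invariant, so a quadratic barrier exists. The upper bounds presuppose a closed loop. The feedback built below may have a Lipschitz constant exponential in $T$, so a bound of that type would be doubly exponential.

This paper gives matching bounds for the controlled problem. Its contributions are:

*a) Lower bound:* For one fixed plant, covering any fixed fraction of a simple set of strictly feasible states requires degree $e^{\Omega(T)}$. This holds for the barrier alone, whatever the Lyapunov function, class $\mathcal K$ function, or synthesis method.

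*b) Logarithmic convergence:* For the same plant, degree $d$ loses a volume $\Omega(1/\log d)$ of the controllable set, whereas horizon $T$ loses $O(1/T)$.

*c) Matching synthesis:* Under Assumption 1 below, degree $e^{O(T)}$ covers any fixed fraction less than one of the states that are feasible with a fixed clearance. No continuous feedback is assumed outside the terminal set.

Section II states the problem. Section III presents both theorems and proves the lower bound. Section IV proves the upper bound, and Section V discusses the scope of the results.

## II. Problem Statement

We consider
$$\dot x=f(x,u),\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m, \tag{1}$$
with stage cost $L$ and the usual quasi-infinite-horizon terminal ingredients [10].

**Assumption 1.** The map $f$ is polynomial and affine in $u$, with $f(0,0)=0$. The set $\mathcal X$ is compact, $\mathcal U$ is compact and convex, and both have the origin in their interior. The costs $L(x,u)$ and $F(x)$ are positive definite quadratic forms. There are a matrix $K$ and $\gamma>0$ such that $\mathcal X_f=\{F\le\gamma\}\subset\operatorname{int}\mathcal X$ and
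$$Kx\in\mathcal U,\qquad \langle\nabla F(x),f(x,Kx)\rangle\le-L(x,Kx)\qquad\text{on }\mathcal X_f. \tag{2}$$

Throughout, $c$ and $C$ denote positive constants that depend only on these data and may change between occurrences.

### A. Model Predictive Control

Let $\mathcal R_T$ be the set of states that a measurable input steers to $\mathcal X_f$ at time $T$ without leaving $\mathcal X$. Let $\mathcal R_T^\delta$ be the subset for which this is possible with *clearance* $\delta$, that is, at distance at least $\delta$ from $\mathbb R^n\setminus\mathcal X$. These sets are compact because the velocity sets are convex. The controllable set is $\mathcal R_\infty=\bigcup_T\mathcal R_T$.

### B. Control Barrier and Lyapunov Functions

The ∂MPC law minimizes $L(x,u)+\langle\nabla\hat V(x),f(x,u)\rangle$ over $u\in\mathcal U$, subject to $\langle\nabla\hat h(x),f(x,u)\rangle\le\alpha(-\hat h(x))$. By [1, Theorem 1], it is safe and asymptotically stabilizing on $\hat{\mathcal R}=\{\hat h\le0\}$, for a suitable $\alpha$, under the following hypotheses.

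**Definition 1.** A pair $(\hat V,\hat h)$ of $C^1$ functions is *admissible* if:

1. $\hat{\mathcal R}\subseteq\mathcal X$, $0\in\operatorname{int}\hat{\mathcal R}$, and $\nabla\hat h\ne0$ on $\{\hat h=0\}$;
2. $\hat V$ is positive definite on a neighborhood of $\hat{\mathcal R}$;
3. some continuous $\hat\kappa:\hat{\mathcal R}\to\mathcal U$ satisfies $\langle\nabla\hat V,f(x,\hat\kappa)\rangle\le-L(x,\hat\kappa)$ on $\hat{\mathcal R}$ and $\langle\nabla\hat h,f(x,\hat\kappa)\rangle\le0$ on $\{\hat h=0\}$.

The lower bound needs much less and permits several barriers.

**Definition 2.** Finitely many polynomials $h_j$ form a *barrier family* if their domain $\hat{\mathcal R}=\bigcap_j\{h_j\le0\}$ lies in $\mathcal X$ and, for each $x\in\hat{\mathcal R}$, there are $u\in\mathcal U$ and $v\in\mathbb R^n$ with
$$\langle\nabla h_j(x),f(x,u)\rangle\le0,\qquad\langle\nabla h_j(x),v\rangle<0$$
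for all $j$ such that $h_j(x)=0$. The *degree* of the family is $\sum_j\deg h_j$.

If an admissible pair has a polynomial $\hat h$, then $\hat h$ alone is a barrier family.

## III. Methodology

The main results are as follows.

**Theorem 1.** *There is a system satisfying Assumption 1, with $n=7$, $m=1$, and $\mathcal X$ defined by polynomial inequalities of degree at most four, with the following property. For some $\delta>0$ and all sufficiently large $T$, there is a set $\mathcal K_T\subseteq\mathcal R_T^\delta$, of volume proportional to $1/T$, such that every barrier family of degree $d\ge1$ satisfies*
$$\operatorname{vol}(\hat{\mathcal R}\cap\mathcal K_T)\le C\,d\,e^{-T/63}\operatorname{vol}(\mathcal K_T). \tag{3}$$
*Moreover,*
$$\operatorname{vol}(\mathcal R_\infty\setminus\hat{\mathcal R})\ge\frac{c}{\log(d+1)},\qquad\operatorname{vol}(\mathcal R_\infty\setminus\mathcal R_T)\le\frac CT. \tag{4}$$

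**Theorem 2.** *Let Assumption 1 hold. For all $T\ge1$, all $\delta,\varepsilon\in(0,1)$, and every Borel probability measure $\mu$ on $\mathcal R_T^\delta$, there is an admissible pair with $\mu(\hat{\mathcal R})\ge1-\varepsilon$ for which $\hat V$, $\hat h$, and $\hat\kappa$ are polynomials of degree at most*
$$\big(e^T/(\delta\varepsilon)\big)^C.$$

Taking $\mu$ uniform on $\mathcal K_T$ shows that neither theorem can be improved in its order of growth in $T$.

**Corollary 1.** *For the system of Theorem 1 and each fixed $\varepsilon\in(0,1)$, the least degree of an admissible polynomial pair covering a fraction $1-\varepsilon$ of $\mathcal K_T$ is $e^{\Theta(T)}$.*

The rest of this section proves Theorem 1. A vehicle must pass a moving obstacle on one side or the other. Under a continuous flow, two initial states that lead to different sides are separated by one that leads to a collision. This is Lamport's Buridan principle [11]. We make the required side alternate exponentially often along a circle of initial states, all of which are feasible.

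### A. The Plant

Let $x=(z,w,s,y)\in\mathbb C^3\times\mathbb R$ and $\mathcal U=[-1,1]$. Put
$$\sigma=1-|s|^2,\qquad a(s)=k\Big(\frac{1+\operatorname{Re}s}{2}\Big)^k,\qquad N(z)=z^2(2-|z|^2).$$
The dynamics are
$$\begin{aligned}\dot z&=a(s)(w-z)-\sigma^2z,&\dot s&=(\mathrm i-\sigma^2)s,\\ \dot w&=a(-s)(N(z)-w)-\sigma^2w,\qquad&\dot y&=u.\end{aligned} \tag{5}$$
The set $\mathcal X$ is defined by $|z|^2,|w|^2,|s|^2\le2$, $|y|\le1$, and the keep-out constraint
$$\big((\sigma-\beta)/\beta_1\big)^2+(y-3\operatorname{Re}z)^2\ge\tfrac14. \tag{6}$$
We will fix a large integer $k$, then $\beta\in(0,1/8]$, then $\beta_1\in(0,\beta/2]$. None of them depends on $T$.

The linearization at the origin is stabilizable. Hence, for $L=|x|^2+u^2$, terminal ingredients satisfying (2) exist [10]. Fix any such choice.

Here $y$ is the position of the vehicle, $3\operatorname{Re}z$ is that of the obstacle, and $\sigma$ is a clock with $\dot\sigma=2\sigma^2(1-\sigma)$. In particular,
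$$-2\le\tfrac{\mathrm d}{\mathrm dt}\sigma^{-1}\le-\tfrac32\qquad\text{for }0<\sigma\le\tfrac14. \tag{7}$$
The variables $z$ and $w$ pass a phase back and forth and double it, following Kuznetsov's realization of the Smale–Williams attractor [12]. Oscillator-driven polynomial pulses and the counting of zeros along a curve also appear in [9].

For $|z|^2\le2$ we have $|N(z)|\le\min\{1,2|z|\}$. Thus, when $|s|\le1$, the bidiscs $\{|z|,|w|\le1\}$ and $\{|z|,|w|\le\sqrt2\}$ are forward invariant. Define
$$\mathcal A=\{(z,w):0.9\le|z|\le1,\ |w|\le1\},$$
$$\mathcal K_T=\big\{x:(z,w)\in\mathcal A,\ |y|\le\tfrac34,\ \arg s\in[\tfrac\pi2,\tfrac{3\pi}4],\ \sigma\in[\tfrac1T,\tfrac2T]\big\}.$$
The volume of $\mathcal K_T$ is proportional to $1/T$. For a solution starting there, let $t_g$ be the time at which $\sigma=\beta$. By (7),
$$T/4-1/(2\beta)\le t_g\le2T/3. \tag{8}$$

### B. Phase Doubling

A *circle* in $\mathcal K_T$ is obtained by varying $\arg z$ while fixing $|z|,w,s,y$. Arcs are measured by angle.

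**Lemma 1.** *For all sufficiently large $k$ and sufficiently small $\beta$, the following holds for large $T$. Every arc of angle $Ce^{-T/63}$ of a circle in $\mathcal K_T$ contains an initial state with $3\operatorname{Re}z(t_g)\ge1.2$ and one with $3\operatorname{Re}z(t_g)\le-1.2$.*

*Proof.* A *cycle* starts with $\arg s\in[\pi/2,3\pi/4]$ and ends when $\arg s$ reaches $5\pi/2$. Let $H$ be the resulting map of $(z,w)$ on the unit bidisc, and let $H_0(z,w)=(N(z),N(z))$.

*(i) Approximation.* Suppose first that $\sigma=0$. Delete the coefficient $a(s)$ until $\arg s=3\pi/2$, and delete $a(-s)$ afterwards. The deleted coefficients are at most $k2^{-k}$. Each retained coefficient is a translate of $k\cos^{2k}(t/2)$ on an interval around its peak, so its integral has order $\sqrt k$.

In this truncated system, $w$ first moves straight towards $N(z)$, and then $z$ moves straight towards $w$. Each step reduces the respective distance by a factor $e^{-\Theta(\sqrt k)}$. The truncated cycle map therefore tends to $H_0$ in $C^1$ as $k\to\infty$. Gronwall's inequality, applied to the system and its variational equation, bounds the effect of the deleted terms by $k2^{-k}e^{O(\sqrt k)}\to0$.

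Given $\nu>0$, we may thus choose $k$, and then $\beta$ by continuous dependence, so that two statements hold as long as $0\le\sigma\le\beta$:

- during a cycle, $z$ stays within $\nu$ of the segment from its starting value $z_0$ to $N(z_0)$;
- for a completed cycle, $\|H-H_0\|_{C^1}\le\nu$.

*(ii) Expansion.* Write $z=re^{\mathrm i\theta}$, so that $N(z)=r^2(2-r^2)e^{2\mathrm i\theta}$. On $[0.9,1]$, the radial factor is at least $0.96$ and its derivative lies in $[0,0.76]$. Give tangent vectors the norm $\|v\|=\max\{|v_z|,|v_w|\}$. At a point of $\mathcal A$, the inequality $\|v\|\le2\,\mathrm d\theta(v)$ implies
$$\mathrm d\theta(DH_0v)=2\,\mathrm d\theta(v),\qquad\|DH_0v\|\le2.6\,\mathrm d\theta(v).$$
For a small enough $\nu\le0.04$, it follows that $H(\mathcal A)\subseteq\mathcal A$, that $\mathrm d\theta(DHv)\ge\frac32\mathrm d\theta(v)$, and that $\|DHv\|\le3\,\mathrm d\theta(v)$. The cone $\|v\|\le2\,\mathrm d\theta(v)$ is therefore invariant. It contains the tangent $(\mathrm iz,0)$ of the circle.

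*(iii) Conclusion.* The number $j$ of cycles completed by time $t_g$ is constant on the circle and is at least $t_g/(2\pi)-1$. After these cycles, an arc of angle $2\pi(2/3)^j$ attains every value of $\theta$ modulo $2\pi$.

At $\theta=0$, both $z$ and $N(z)$ have real part at least $0.9$. At $\theta=2\pi/3$, both have real part at most $-0.45$. The segment estimate for the unfinished cycle gives the two required states. Finally, (8) and $\log(3/2)/(8\pi)>1/63$ give the bound on the angle. ∎

We also take $k$ so large that $a(\pm s)\le1/16$ when $|s|^2\le1/2$. Once $\sigma\ge1/2$, the sum $|z|+|w|$ then decays at rate at least $1/8$ in the larger bidisc, and $s$ decays exponentially too.

Finally, choose $\beta_1$ so small that $3\operatorname{Re}z$ varies by at most $1/8$ while $|\sigma-\beta|\le\beta_1$, for solutions in the unit bidisc. This is possible by (7), since $\dot z$ is bounded there.

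### C. Finite-Horizon Feasibility

**Lemma 2.** *There is $\delta>0$ such that $\mathcal K_T\subseteq\mathcal R_T^\delta$ and $\operatorname{vol}(\mathcal R_\infty\setminus\mathcal R_T)\le C/T$ for large $T$.*

*Proof.* From $\mathcal K_T$, steer $y$ to $-3/4$ if $\operatorname{Re}z(t_g)\ge0$, and to $3/4$ otherwise. For large $T$ this is completed before $\sigma=\beta-\beta_1$. Hold $y$ until $\sigma=\beta+\beta_1$, and then steer it to zero.

Throughout, the left side of (6) is at least $25/64$, while $|z|,|w|,|s|\le1$ and $|y|\le3/4$. These inequalities define a fixed compact subset of $\operatorname{int}\mathcal X$, which gives $\delta$. The state enters $\mathcal X_f$ by time $2T/3+C\le T$. After decreasing $\delta$ if necessary, the terminal feedback preserves the clearance.

Now let $x\in\mathcal R_\infty$. Then $\sigma>0$, because $\{|s|\ge1\}$ is invariant. If $\sigma\ge1/T$, follow a feasible input, extended by the terminal feedback, until $\sigma\ge\beta+\beta_1$. Then steer $y$ to zero. Again $\mathcal X_f$ is reached by time $2T/3+C$. Hence $\mathcal R_\infty\setminus\mathcal R_T\subseteq\mathcal X\cap\{0<\sigma<1/T\}$, which has volume at most $C/T$. ∎

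### D. Degree of a Barrier

**Lemma 3.** *The domain of a barrier family contains none of the arcs in Lemma 1.*

*Proof.* We use a small inward perturbation, as in [5]. Fix $\nu>0$. For $x\in\hat{\mathcal R}$, take $u$ and $v$ from Definition 2, with $|v|\le1$. Near $x$, the field $f(\cdot,u)+\nu v$ strictly decreases every barrier that is active at $x$, and no other barrier is active. A partition of unity gives a smooth field that strictly decreases all active barriers. Its flow leaves the compact set $\hat{\mathcal R}$ invariant, and its $(z,w,s)$-components differ from (5) by at most $\nu$.

Suppose an arc from Lemma 1 lies in $\hat{\mathcal R}$, and transport it by this flow for time $t_g$. For small $\nu$, Gronwall's inequality shows that $|\sigma-\beta|<\beta_1/4$ on the image, and that $3\operatorname{Re}z$ takes values above $1$ and below $-1$ there. The image is connected and satisfies $|y|\le1$, so $y-3\operatorname{Re}z$ vanishes at one of its points. That point violates (6), a contradiction. ∎

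*Proof of Theorem 1.* On a circle, $h_j$ is a trigonometric polynomial. It either vanishes identically or has at most $2\deg h_j$ zeros. Up to finitely many points, the circle thus splits into at most $2d$ arcs, each contained in or disjoint from $\hat{\mathcal R}$. By Lemma 3, the contained arcs have total angle at most $Cde^{-T/63}$. Integration over the circles proves (3).

For $T=63\log(d+1)+C$ with $C$ large, (3) shows that $\hat{\mathcal R}$ misses half of $\mathcal K_T$. Together with Lemma 2, this proves (4). ∎

## IV. Polynomial Synthesis

This section proves Theorem 2. The symbols specific to the example are no longer in use. A positive quantity is *tame* if it and its reciprocal are at most $(e^T/(\delta\varepsilon))^C$.

We first cover the feasible trajectories by patches with constant inputs. A trajectory may switch patches exponentially often, and each switch may amplify errors. We therefore replace the switching surfaces by fine staircases whose facets do not amplify them. Random shifts keep most trajectories away from the edges of the facets. The resulting robustness yields a polynomial certificate.

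We may assume that $\delta$ is at most the distance from $\mathcal X_f$ to $\mathbb R^n\setminus\mathcal X$. Estimates on $f$ are taken on a fixed ball $\mathcal B$ containing the unit neighborhood of $\mathcal X$.

### A. Ordered Patches

The following is a quantitative patchy feedback in the sense of Ancona and Bressan [6], [7].

**Lemma 4.** *There are tame $M$ and $\tau\le c$, quadratic polynomials $\varphi_1,\dots,\varphi_M$ with coefficients bounded by $C$, and inputs $\kappa_1,\dots,\kappa_{M-1}\in\mathcal U$ with the following properties. Here $\varphi_M=\gamma/2-F$, $\kappa_M(x)=Kx$, and $f_i=f(\cdot,\kappa_i)$.*

- **(P1)** *The sets $\{\varphi_i>2\tau^2\}$ cover $\mathcal R_T^\delta$. Each set $\{\varphi_i\ge-2\tau^2\}$ has clearance $\delta/2$.*
- **(P2)** *If $|\varphi_i(x)|\le2\tau^2$ and $\varphi_j(x)\le2\tau^2$ for all $j>i$, then $\langle\nabla\varphi_i(x),f_i(x)\rangle\ge\tau$.*
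- **(P3)** *For $i<M$, the flow of $f_i$ takes each point of $\{\varphi_i\ge-2\tau^2\}$ into $\bigcup_{j>i}\{\varphi_j>2\tau^2\}$ within time $\tau$.*
- **(P4)** *The indices below $M$ split into at most $CT/\tau$ groups of consecutive indices. A set of diameter at most $\sqrt\tau$ meets at most $n+1$ of the shells $\{|\varphi_i|\le2\tau^2\}$ of any one group.*

*Proof.* Using the terminal feedback, extend all feasible trajectories to a common integer time $T'\le T+C$, so that they end in $\{F\le\gamma/4\}$. Let $\Lambda_0$ be a Lipschitz constant of $f$ in $x$. Put $\Lambda=2\Lambda_0+1$ and $r=c\delta^2e^{-\Lambda T'}$, with $c$ small.

Choose $N\le Cr^{-n/2}$ such trajectories $x_p$, with inputs $u_p$ and clearance $\delta$, whose initial states form a $\sqrt r/2$-net of $\mathcal R_T^\delta$. The functions
$$w_p(t,x)=e^{-\Lambda t}|x-x_p(t)|^2$$
are $C$-Lipschitz on $[0,T']\times\mathcal B$.

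Draw $r_p$ independently and uniformly from $[r,2r]$. Consider the event that some $(t,x)$ satisfies $|w_p(t,x)-r_p|\le\Delta$ for $n+2$ different $p$. A union bound over a $\Delta$-net of $[0,T']\times\mathcal B$ bounds its probability by
$$CT'\Delta^{-n-1}N^{n+2}(C\Delta/r)^{n+2}.$$
This is less than one for a tame $\Delta$. Fix radii for which the event fails, and choose a tame $\tau\le c\min\{r,\Delta^2\}$ with $1/\tau$ an integer.

For each $p$ and $0\le k<T'/\tau$, create a patch with $\varphi=r_p-w_p(k\tau,\cdot)$. Its input $\bar u\in\mathcal U$ is the mean of $u_p$ on $[k\tau,(k+1)\tau]$. Order and group the patches by $k$, and put $\varphi_M$ last. The choices of $r$ and $\Delta$ give (P1) and (P4).

Write $w=w_p(k\tau,\cdot)$ and $w^+=w_p((k+1)\tau,\cdot)$. Since $f$ is affine in $u$, the Euler step from $x_p(k\tau)$ with input $\bar u$ ends within $C\tau^2$ of $x_p((k+1)\tau)$. Consequently,
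$$w^+\big(x+\tau f(x,\bar u)\big)\le(1-\tau)w(x)+C\tau^2. \tag{9}$$
The same estimate holds for the exact flow. As $\tau\le cr$, this gives (P3), with $j$ the next patch of the same trajectory.

Expanding (9) and using $|\nabla w^+-\nabla w|\le C\tau$ gives
$$\tau\langle\nabla w,f(\cdot,\bar u)\rangle\le w-w^+-\tau w+C\tau^2.$$
Under the hypotheses of (P2), $w-w^+\le4\tau^2$ and $w\ge r/2$. Thus $\langle\nabla\varphi,f(\cdot,\bar u)\rangle\ge r/2-C\tau\ge\tau$.

In the last group, $\{\varphi\ge-2\tau^2\}\subseteq\{F\le\gamma/3\}\subseteq\{\varphi_M>2\tau^2\}$. There (P2) is vacuous and (P3) is immediate. For $i=M$, (P2) follows from (2). ∎

### B. Nonexpansive Switching

**Lemma 5.** *Suppose $\langle g,v\rangle>0$ and $\langle g,v'\rangle>0$. Put $e=v/|v|$ and $e'=v'/|v'|$. There is $\bar g$ with $|\bar g|\le|g|$ such that*
$$\langle\bar g,e\rangle=\langle g,e\rangle,\qquad\langle\bar g,e'\rangle=\min\{\langle g,e\rangle,\langle g,e'\rangle\},$$
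*and*
$$\operatorname{dist}(\xi,\mathbb Rv')\le\operatorname{dist}(\xi,\mathbb Rv)\qquad\text{for all }\xi\perp\bar g. \tag{10}$$

*Proof.* If $\langle g,e'\rangle\le\langle g,e\rangle$, project $g$ orthogonally onto the span of $e,e'$. Otherwise take $\bar g=\langle g,e\rangle(e+e')/(1+\langle e,e'\rangle)$, whose norm is $2\langle g,e\rangle/|e+e'|\le|g|$.

If $e=e'$, (10) is trivial. Otherwise the span is a plane, and $\bar g$ lies in it with $0<\langle\bar g,e'\rangle\le\langle\bar g,e\rangle$. Within that plane, the component of $e'$ perpendicular to $\bar g$ is therefore at least as long as that of $e$. Hence $|\langle\xi,e'\rangle|\ge|\langle\xi,e\rangle|$ for $\xi\perp\bar g$, which is (10). ∎

Fix the tame number $\lambda=c\,\varepsilon\delta\tau^2e^{-T}/M^2$, with $c$ small. In Sections IV-B to IV-D, $O(a)$ denotes a quantity of norm at most $\lambda^{-C}a$. Put
$$\varrho=\lambda^{C_*},\qquad\ell=\varrho^2,\qquad\eta=\varrho^3.$$
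The constant $C_*$ is chosen last, large compared with the finitely many exponents hidden in the $O$-terms. Those exponents do not depend on $C_*$.

For each $j$, draw independently and uniformly a threshold $\theta_j\in[0,\tau^2]$, a phase $\omega_j\in[0,1)$, and a translate of the cubic grid of side $\varrho$. For $1\le i<j$ and a center $z$ of a cube of the $j$th grid, put
$$g=\nabla\varphi_j(z),\qquad v=f_i(z),\qquad v'=f_j(z). \tag{11}$$
Call $(i,j,z)$ *regular* if $z\in\mathcal B$ and $\langle g,v\rangle,\langle g,v'\rangle\ge\lambda/2$. For a regular triple, let $\zeta(i,j,z)=g-\bar g$. By Lemma 5,
$$|\zeta|\le C,\quad\langle\zeta,v\rangle=0,\quad\langle\zeta,v'\rangle\ge0,\quad\langle\bar g,v\rangle\ge\lambda/2,\quad\langle\bar g,v'\rangle\ge c\lambda^2. \tag{12}$$
In all other cases, including $i=0$, let $\zeta=0$.

Let $z_j(x)$ be the center of the half-open cube of the $j$th grid that contains $x$. Starting from $\iota_0=0$, define
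$$\psi_j(x)=\varphi_j(x)-\ell\operatorname{frac}\Big(\omega_j+\tfrac1\ell\big\langle\zeta(\iota_{j-1}(x),j,z_j(x)),x\big\rangle\Big), \tag{13}$$
where $\operatorname{frac}$ is the fractional part. Patch $j$ is *on* at $x$ if $\psi_j(x)\ge\theta_j$. Set $\iota_j(x)=j$ in that case and $\iota_j(x)=\iota_{j-1}(x)$ otherwise. The patch is on wherever $\varphi_j\ge\theta_j+\ell$, and off wherever $\varphi_j<\theta_j$.

With $\kappa_0=0$, let $\kappa$ be the convolution of $x\mapsto\kappa_{\iota_M(x)}(x)$ with a standard symmetric mollifier of radius $\eta$. It takes values in $\mathcal U$, equals $Kx$ on $\{F\le\gamma/4\}$, and has tame bounds on its first two derivatives. Define
$$E(x)=b(x)f(x,\kappa(x)),\qquad b(x)=\min\{1,\,4\operatorname{dist}(x,\mathbb R^n\setminus\mathcal X)/\delta\}.$$
The field $E$ has a tame Lipschitz bound, vanishes outside $\operatorname{int}\mathcal X$, and satisfies $|E(x)|\le C|x|$.

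### C. Reference Paths

Fix $x_0\in\mathcal R_T^\delta$. Its *reference path* consists of legs separated by small jumps. It starts at $x_0$ with the largest index $i$ for which $\varphi_i(x_0)\ge\theta_i$.

A leg with index $i<M$ follows $f_i$ to the first point $q$ at which $\varphi_j(q)\ge\theta_j$ for some $j>i$. The largest such $j$ is selected. With $z=z_j(q)$ and the data (11), put
$$\omega=\operatorname{frac}\big(\omega_j+\langle\zeta,q\rangle/\ell\big),\qquad q^+=q+\frac{\ell\omega}{\langle g,v\rangle}\,v. \tag{14}$$
If the triple is not regular, put $q^+=q$ instead. The next leg starts at $q^+$ with index $j$. The path ends on reaching index $M$. By (P1) and (P3), it is well defined and every leg lasts at most $\tau$.

**Lemma 6.** *With probability at least $1-\varepsilon$, the initial index $i_0$ satisfies $\varphi_{i_0}(x_0)\ge\theta_{i_0}+\lambda^2$, and the legs have total duration at most $CT$. On the same event, each leg $\bar x:[0,\bar t]\to\mathbb R^n$, with index $i$ and successor $j$, satisfies:*

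- **(R1)** *$\varphi_l(\bar x(t))\le\theta_l-\lambda^2$ for all $l>i$ with $l\ne j$;*
- **(R2)** *$\varphi_j(\bar x(t))\le\theta_j-\min\{\lambda^2,\lambda(\bar t-t)\}$, $\varphi_j(q)=\theta_j$, and $\bar t\ge c\lambda^2$;*
- **(R3)** *$\varphi_i(\bar x(t))\ge\min\{\varphi_i(\bar x(0))+\tau t,\,2\tau^2\}\ge\theta_i+\tau t$;*
- **(R4)** *the triple at $q$ is regular, $\varphi_j(q^+)\ge\theta_j$, $\omega\in[\lambda,1-\lambda]$, and $q$ is at least $\lambda\varrho$ from the boundary of its cube.*

*Proof.* For each $l$, form a second path by the same rules, ignoring patch $l$. Stop it if there is no initial index, or if a leg finds no successor within time $\tau$. This path is independent of $\theta_l$ and agrees with the reference path until $l$ is selected.

Call $\theta_l$ *clean* if, on this second path,

- $|\varphi_l-\theta_l|\ge\lambda^2$ at $x_0$ and at both ends of every leg, and
- $|\frac{\mathrm d}{\mathrm dt}\varphi_l|\ge\lambda$ wherever $|\varphi_l-\theta_l|\le\lambda^2$.

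Divide the legs into at most $2M/\lambda$ time intervals of length at most $\lambda$. The second derivative of $\varphi_l$ along a leg is bounded by $C$. An interval that contains a point with $|\frac{\mathrm d}{\mathrm dt}\varphi_l|<\lambda$ therefore has an image of length at most $C\lambda^2$. The thresholds that are not clean thus have measure at most $CM\lambda$. All thresholds are clean except with probability $CM^2\lambda/\tau^2$.

Whether and where $j$ is selected, and from which index, does not depend on the $j$th grid or on $\omega_j$. The last two conditions in (R4) therefore hold at every switch except with probability $CM\lambda$. By the choice of $\lambda$, the total failure probability is at most $\varepsilon$.

On the remaining event, argue by induction over the legs. At the start of a leg, $\varphi_l\le\theta_l-\lambda^2$ for all $l>i$. At $x_0$, this follows from maximality of $i$ and cleanness. For a later leg, the same reasoning applies at the preceding point $q$. The jump has size $O(\ell)$, so it preserves the sign of $\varphi_l-\theta_l$, and cleanness restores the margin.

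For $l\ne j$, the maximum of $\varphi_l$ on the leg is at most $\theta_l$. It occurs at an end or a critical point, so cleanness gives (R1). For $j$, the derivative is at least $\lambda$ once $\varphi_j$ exceeds $\theta_j-\lambda^2$, and it is always at most $C$. This gives (R2). Since the leg starts with $\varphi_i\ge\theta_i$, (P2) gives (R3).

At $q$ we have $\langle\nabla\varphi_j,f_i\rangle\ge\lambda$ and, by (P2), $\langle\nabla\varphi_j,f_j\rangle\ge\tau\ge\lambda$. As $|z-q|\le C\varrho$, the triple is regular and $\varphi_j$ increases along the jump. This gives (R4).

Finally, suppose $n+2$ switches selected indices in one group. We may take them consecutive. Their points $q$ lie on the respective shells and within $C\tau\le\sqrt\tau$ of each other, contradicting (P4). Each group thus contributes at most $n+2$ legs, and the total duration is at most $CT$. ∎

### D. Robustness

Fix a Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that vanishes on $\{F\le\gamma/8\}$ and equals one on $\{F\ge\gamma/4\}$. Put $\Theta=CT$ with $C$ large. Call $x_0$ *robust* if every absolutely continuous path $y$ starting at $x_0$ satisfies
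$$\int|\dot y-E(y)|\,\mathrm dt\le\eta\quad\Longrightarrow\quad\int\chi(y)\,\mathrm dt\le\Theta. \tag{15}$$

**Lemma 7.** *On the event of Lemma 6, $x_0$ is robust.*

*Proof.* Let $y$ satisfy the left side of (15), and extend it for all time by the flow of $E$. Denote the legs by $\bar x_k$ and their durations by $\bar t_k$. After the last jump, let $\bar x_k$ follow $f_M$. Put $t_*=2\ell/\tau$.

We show by induction that, for $k\ge1$, the path $y$ passes within a distance $D_k\le\varrho^{5/2}$ of $\bar x_k(t_*)$. On the first leg we start at $\bar x_0(0)$, with $D_0=0$. All points considered have $b=1$ by (P1).

*(i) Along a leg.* Let the leg have index $i$ and successor $j$. From the starting time just specified until $\bar t_k-\ell$, (R1)–(R3) give $\varphi_i\ge\theta_i+2\ell$ and $\varphi_l\le\theta_l-\lambda\ell$ for all $l>i$. Hence $E=f_i$ within distance $O(\varrho^{5/2})$ of this part of the leg. By Gronwall's inequality, $y$ arrives at
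$$q-\ell v+\xi+O(\varrho^3),\qquad|\xi|\le e^{C\bar t_k}D_k.$$

*(ii) Across a switch.* Restart the clock and consider $0\le t\le6\ell/\lambda$. Then $y(t)$ stays within $O(\ell)$ of $q$. In such a neighborhood, (R1)–(R4) show that patch $i$ is on, every higher patch other than $j$ is off, and $z_j$ is constant. Therefore (13) and (14) give
$$\psi_j(x)-\theta_j=\langle\bar g,x-q^+\rangle+\ell\Big\lfloor\omega+\frac{\langle\zeta,x-q\rangle}{\ell}\Big\rfloor+O(\varrho^3). \tag{16}$$

Let $\dot B(t)\in[0,1]$ be the weight that the mollifier centered at $y(t)$ gives to the set where patch $j$ is on, and let $B(0)=0$. Since $f$ is affine in $u$, we have $y(t)=Y(t)+O(\varrho^3)$, where
$$Y(t)=q-\ell v+\xi+(t-B(t))v+B(t)v'.$$
By (12) and $\omega\in[\lambda,1-\lambda]$, the integer part in (16) is nonnegative throughout the $\eta$-ball around $y(t)$. It is zero there as long as $B(t)\le\varrho^3$.

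The function $Z(t)=\langle\bar g,Y(t)-q^+\rangle$ starts below $-\lambda\ell/4$ and increases at rate at least $c\lambda^2$. By (16), there is $Z_0=O(\varrho^3)$ such that $B$ stays zero until $Z=-Z_0$, and $\dot B=1$ once $Z\ge Z_0$. These two times differ by $O(\varrho^3)$. Afterwards,
$$y(t)=q^++\xi'+B(t)v'+O(\varrho^3),\qquad\xi'=\xi-\frac{\langle\bar g,\xi\rangle}{\langle\bar g,v\rangle}v.$$

We have $\xi'\perp\bar g$ and $\operatorname{dist}(\xi',\mathbb Rv)\le|\xi|$. By (10), $\xi'=\xi''+t'v'$ with $|\xi''|\le|\xi|$ and $t'=O(\varrho^{5/2})$. The value $B=t_*-t'$ is reached before time $6\ell/\lambda$. At that moment, $y=\bar x_{k+1}(t_*)+\xi''+O(\varrho^3)$. Thus
$$D_{k+1}\le e^{C\bar t_k}D_k+O(\varrho^3). \tag{17}$$

*(iii) Summation.* The error term in (17) is uniform in $k$. There are at most $M$ legs, of total duration at most $CT$. Hence $D_k\le Me^{CT}O(\varrho^3)=O(\varrho^3)\le\varrho^{5/2}$, which closes the induction.

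By time $CT+M\cdot O(\ell)\le CT$, the path therefore has $\varphi_M(y)\ge\theta_M+3\ell/2$. If $i_0=M$, this holds at once. While $\varphi_M(y)\ge\theta_M+5\ell/4$, we have $\kappa(y)=Ky$, and the perturbation changes $F$ by at most $C\eta$ in total. By (2), the path never leaves this region and spends time at most $C$ in $\{F>\gamma/8\}$ thereafter. This proves (15). ∎

### E. Polynomial Certificates

Robust stability is known to yield smooth Lyapunov functions [13]. We need a quantitative version for an arbitrary set of initial states.

We use the following consequence of the simultaneous Jackson theorem [14]. If $Q$ has $C^{k+1}$ norm at most $S$ on a fixed neighborhood of a fixed ball, then for every $d\ge k\ge1$ some polynomial of degree at most $d$ approximates $Q$ in $C^k$ on the ball within $CS/d$.

**Lemma 8.** *There is an admissible pair whose domain contains every robust state, with $\hat V,\hat h,\hat\kappa$ polynomials of at most tame degree.*

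*Proof.* *(i) A Lipschitz function.* Put $H=\Theta+3$ and $A=H/\eta$. For a path $y$, let
$$J_y(t)=\int_0^t\big(\chi(y)-A|\dot y-E(y)|\big)\,\mathrm dt',$$
and define
$$W(x)=\sup_{y(0)=x,\ t\ge0}\ \min\Big\{J_y(t),\ H+\min_{0\le t'\le t}J_y(t')\Big\}.$$
Then $0\le W\le H$. Prefixing a path with an arbitrarily fast straight segment shows that $W$ is $A$-Lipschitz. Prefixing it with a piece of the flow $\Phi$ of $E$ gives
$$W(x)\ge\min\Big\{H,\ \int_0^t\chi(\Phi_{t'}x)\,\mathrm dt'+W(\Phi_tx)\Big\}.$$
Hence $\langle\nabla W,E\rangle\le-\chi$ almost everywhere on $\{W<H\}$. Also, $W=H$ outside $\operatorname{int}\mathcal X$, where $E=0$ and $\chi=1$.

At a robust state, $W\le H-2$. Otherwise some path has $J_y>-2$ throughout and accumulates $\int\chi>\Theta+1$. When this integral first equals $\Theta+1$, the total perturbation is less than $H/A=\eta$. This contradicts (15).

On $\{F\le\gamma/16\}$ we have $W=0$. Indeed, a path that stays in $\{F\le\gamma/8\}$ has $J_y\le0$. By (2), a path that leaves this set has used a perturbation of at least $c\ge\eta$ at its first exit, where therefore $J_y\le-H$.

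*(ii) Smoothing.* Let $W_\rho$ be the mollification of $W$ at a sufficiently small tame radius $\rho$. It vanishes on $\{F\le\gamma/32\}$. On $\{W_\rho\le H-1/4\}\subset\operatorname{int}\mathcal X$, it satisfies
$$\langle\nabla W_\rho,E\rangle\le-\chi+\rho\,(A\operatorname{Lip}E+\operatorname{Lip}\chi).$$
Put $Q=W_\rho+c_0F$, where the constant $c_0>0$ makes $c_0F$ and $c_0|\langle\nabla F,E\rangle|$ at most $1/2$ on $\mathcal X$. Using $\chi=1$ where $F\ge\gamma/4$, and (2) elsewhere, we obtain
$$\langle\nabla Q,E\rangle\le-c|x|^2\qquad\text{on }\{Q\le H-1/4\}. \tag{18}$$
Moreover, $Q\ge c_0F$ everywhere, $Q\le H-5/4$ at robust states, and $Q$ has a tame $C^3$ bound on any fixed ball.

*(iii) Approximation.* Let $\mathcal X\subseteq\{|x|\le R\}$, and fix a small constant $\nu>0$. Approximate $Q$ in $C^2$ on $\{|x|\le4R\}$ and subtract the affine part of the approximant. This gives a polynomial $P_0$, of degree at most a tame number $d$, such that
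$$|P_0-Q|\le\nu|x|^2,\qquad|\nabla P_0-\nabla Q|\le\nu|x|\qquad\text{for }|x|\le4R.$$
Let $S$ be the maximum of $|P_0|$ on this ball. Chebyshev's growth inequality on lines through the origin gives $|P_0(x)|\le S(|x|/2R)^d$ outside it. Put
$$P=P_0+(|x|/2R)^{2D},$$
where the tame integer $D$ is so large that $2^{2D-d}\ge S+H$ and the Hessian of the added term has norm at most $\nu$ on $\{|x|\le R\}$. Then $P\ge H$ for $|x|\ge4R$, and $P\ge c_0F/2$ for $|x|\le4R$.

Let $\hat h=P-(H-1)$. Its domain $\hat{\mathcal R}$ contains all robust states and a neighborhood of the origin, and lies in $\{Q\le H-1/4\}$. By (18), $|E|\le C|x|$, and $0<b\le1$,
$$\langle\nabla P,f(x,\kappa(x))\rangle\le-c|x|^2\qquad\text{on }\hat{\mathcal R}. \tag{19}$$

Finally, $|\nabla P|\le S'|x|$ on $\mathcal X$ for a tame $S'\ge1$. Take $\nu'=c/S'$ with $c$ small. Approximate $(1-\nu')\kappa$ in $C^1$ on $\{|x|\le R\}$ within a small multiple of $\nu'$, and subtract the value at the origin. The resulting polynomial $\hat\kappa$ has at most tame degree. It maps $\mathcal X$ into $\mathcal U$, because $\mathcal U$ is convex and $0\in\operatorname{int}\mathcal U$.

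Since $|\hat\kappa-\kappa|\le C\nu'|x|$, inequality (19) holds for $\hat\kappa$ with a smaller $c$. This gives both boundary conditions in Definition 1. As $L(x,\hat\kappa(x))\le C|x|^2$, a large constant multiple of $P$ serves as $\hat V$. ∎

*Proof of Theorem 2.* The reference path is defined by finitely many hitting times of closed sets and Borel operations. The event of Lemma 6 is therefore jointly measurable in $x_0$ and the random parameters. By Fubini's theorem, for some choice of parameters it holds on a set of $\mu$-measure at least $1-\varepsilon$. These states are robust by Lemma 7, and Lemma 8 provides the pair. ∎

## V. Discussion

Every state of $\mathcal K_T$ is feasible with the same clearance, and a single sidestep avoids the obstacle. The degree arises because a differentiable barrier must exclude, long in advance, the initial states at which the choice of side changes. The bound therefore applies to every controller based on a barrier family. It also limits the online saving of ∂MPC. An arithmetic program with $j$ multiplications and no divisions has degree at most $2^j$, so evaluating an $\hat h$ that covers half of $\mathcal K_T$ takes $\Omega(T)$ multiplications.

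Theorem 1 is a worst-case statement. It uses an uncontrolled expanding subsystem and a nonconvex constraint, and it is consistent with the low degrees found for the spacecraft in [1]. It does not cover unions of barrier domains or controllers with memory.

Theorem 2 is an existence statement, and its pair depends on $\mu$. It does not assert that $\hat V$ is close to the optimal value function, bound SOS multipliers, or guarantee that a local solver finds the pair. The constants in the two exponents are not claimed to agree.

## VI. Conclusion

For polynomial control-affine systems satisfying Assumption 1, ∂MPC recovers all but a prescribed fraction of the states that MPC handles with horizon $T$ and fixed clearance, using polynomials of degree $e^{O(T)}$. One fixed plant shows that this order cannot be reduced, even if stability is dropped and only a small fixed fraction is to be covered. In the worst case, degree $d$ replaces a horizon of order $\log d$.
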